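# THE BOX METHOD FOR LINEAR PROGRAMMING: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Interior-point algorithms such as those of Dikin (1967) and Karmarkar (1984) obtain their search directions from ellipsoids. The box method of Zikan and Cottle (1987) uses instead a parallelepiped built from a basis of nearby constraints. For a linear program with a constraint matrix of full column rank, a strictly feasible starting point, and a bounded level set, their main theorem says that the iterates converge to a vertex. If that vertex is nondegenerate, it is optimal and is reached in finitely many iterations.

The original proof passes through five lemmas concerning neighborhoods, limits of directions, limits of step sizes, and cluster points. The proof given here replaces them with two inequalities that hold at every iteration. One bounds the step size from below. The other says that a certain *potential* gains at least a fixed multiple of the distance traveled. The iterates therefore follow a path of finite length, and the theorem follows quickly. The argument also repairs a step of the original proof that can fail when the objective is constant on an edge.

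Several ingredients are borrowed. The basis exchange in Lemma 1 occurs inside the proof of Zikan and Cottle's Lemma 3, and the same property underlies the analysis of basis preconditioners by Monteiro, O'Neal, and Tsuchiya (2004). The treatment of a nondegenerate limit also follows Zikan and Cottle. Bounding the length of a step by the gain in the objective is familiar from affine scaling; see Tseng and Luo (1992). For the box method that bound is false, and the contribution of this note is a potential for which it is true. No other proof of the theorem is known to the present author, although the sequels announced in the 1987 report were not available for comparison.

Section 2 fixes the notation and motivates the potential. Section 3 recalls the algorithm. The proof, which relies on no cited result, is in Section 4, and Section 5 compares it with the original.

## 2. Formulation, Assumptions, and Motivation.

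The problem is

$$\text{maximize } c^{\mathrm T}x \quad\text{over}\quad X=\{x\in R^n: Ax\le b\}, \tag{1}$$

where $A$ has rows $A_1,\dots,A_m$. The assumptions are:

(H1) $\operatorname{rank}(A)=n$;

(H2) a point $x^0$ with $Ax^0<b$ is given;

(H3) $c^{\mathrm T}x$ is bounded above on $X$.

Zikan and Cottle assume (H1) and (H2), together with the boundedness of $\{x\in X:c^{\mathrm T}x\ge c^{\mathrm T}x^0\}$, which implies (H3). They also normalize the rows of $A$, which will not be needed.

Write $w(x)=b-Ax$ for the vector of slacks. A *basis* is a set $E$ of $n$ indices for which the row submatrix $A_E$ is nonsingular. A point $x\in X$ is a *vertex* when $w_E(x)=0$ for some basis $E$. The vertex is *nondegenerate* when there is only one such basis, as happens if exactly $n$ slacks vanish. Put

$$\phi(x)=\min_{E\text{ a basis}}\ \sum_{i\in E}w_i(x). \tag{2}$$

A basis attaining this minimum is a *minimum-weight basis* at $x$. Note that $\phi\ge0$ on $X$.

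Each basis $E$ determines *multipliers* $\tilde c_i$ through $c^{\mathrm T}=\sum_{i\in E}\tilde c_iA_i$. The *box direction* at $x$ for $E$ is the unique $z$ such that, for all $i\in E$,

$$A_iz=\begin{cases}\ \ \,w_i(x)&\text{if }\tilde c_i\ge0,\\ -w_i(x)&\text{if }\tilde c_i<0.\end{cases} \tag{3}$$

It maximizes $c^{\mathrm T}z$ over the box $\{z:|A_iz|\le w_i(x),\ i\in E\}$.

Along $z$, the objective grows at the rate $\sum_{i\in E}|\tilde c_i|\,w_i(x)$, so it does not register the motion of slacks with $\tilde c_i=0$. But (3) makes those slacks shrink, which lowers the weight of $E$. The only slacks in $E$ that grow have $\tilde c_i<0$, and the objective does register these. This suggests subtracting $\phi$ from a large multiple of the objective.

## 3. Statement of the Algorithm.

Fix $\theta$ with $0<\theta<1$. The following is Algorithm I of Zikan and Cottle, started at $x^0$ with $k=0$.

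**Step 1.** Put $w^k=w(x^k)$ and choose any minimum-weight basis $E_k$ at $x^k$.

**Step 2.** Compute the multipliers $\tilde c$ of $E_k$ and the box direction $z^k$.

**Step 3.** Put $\rho_k=\min\{w_h^k/A_hz^k: A_hz^k>0\}$ and $\sigma_k=\theta\rho_k$.

**Step 4.** If $\rho_k=1$ and $\tilde c\ge0$, stop with $x^{k+1}=x^k+z^k$. Otherwise put $x^{k+1}=x^k+\sigma_kz^k$, increase $k$ by one, and go to Step 1.

### Comments on the algorithm.

1. *The steps are well defined.* Suppose $w^k>0$. If some $\tilde c_i\ge0$, then row $i$ contributes the ratio 1 in Step 3. If not, then $c^{\mathrm T}z^k>0$, and (H3) forces $A_hz^k>0$ for some $h$. Thus $\rho_k$ is finite, and it is the largest $t$ with $x^k+tz^k\in X$. Unless the algorithm stops, $w^{k+1}\ge(1-\theta)w^k>0$.

2. *Stopping.* The original statement also permits a user-supplied tolerance. This merely truncates the sequence and is disregarded here.

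## 4. Convergence.

Assumptions (H1)–(H3) are in force throughout. There are finitely many bases, so one can fix positive constants $K$, $L$, $M$ such that, for every basis $E$:

- whenever a row is expanded as $A_h=\sum_{i\in E}\lambda_iA_i$, one has $\sum_{i\in E}|\lambda_i|\le K$;
- $\|u\|\le L\sum_{i\in E}|A_iu|$ for all $u\in R^n$;
- $M\tilde c_i\le-2$ for every negative multiplier $\tilde c_i$ of $E$.

Define the potential

$$\psi(x)=Mc^{\mathrm T}x-\phi(x).$$

**Lemma 1.** *At every iteration, $\sigma_k\ge\theta/K$.*

**Proof.** Expand any row as $A_h=\sum_{i\in E_k}\lambda_iA_i$. If $\lambda_i\ne0$, then replacing $i$ by $h$ in $E_k$ gives a basis, so minimality of $E_k$ implies $w_i^k\le w_h^k$. Hence, by (3),

$$A_hz^k\le\sum_{i\in E_k}|\lambda_i|\,w_i^k\le Kw_h^k .$$

Every ratio in Step 3 is therefore at least $1/K$. ■

**Lemma 2.** *If the algorithm does not stop at iteration $k$, then*

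$$\psi(x^{k+1})-\psi(x^k)\ \ge\ \sigma_k\,\phi(x^k).$$

**Proof.** The weight of $E_k$ equals $\phi$ at $x^k$ and is at least $\phi$ at $x^{k+1}$. Therefore

$$\psi(x^{k+1})-\psi(x^k)\ \ge\ \sigma_k\Big(Mc^{\mathrm T}z^k+\sum_{i\in E_k}A_iz^k\Big)=\sigma_k\sum_{i\in E_k}(M\tilde c_i+1)\,A_iz^k .$$

If $\tilde c_i\ge0$, then $M\tilde c_i+1\ge1$ and $A_iz^k=w_i^k$. If $\tilde c_i<0$, then $M\tilde c_i+1\le-1$ and $A_iz^k=-w_i^k$. In both cases the $i$th term is at least $w_i^k$, so the sum is at least $\phi(x^k)$. ■

**Theorem.** *Under* (H1)–(H3), *for any $\theta\in(0,1)$ and any choice of minimum-weight bases, the iterates converge to a vertex $x$ of $X$ (the limit of a finite sequence being its last term). If $x$ is nondegenerate, then:*

(*i*) *$x$ is an optimal solution of* (1);

(*ii*) *the algorithm stops after finitely many iterations.*

**Proof.** Suppose the algorithm stops at iteration $k$. Then $x=x^k+z^k$ is feasible and $w_{E_k}(x)=0$, so $x$ is a vertex. It is optimal because $c^{\mathrm T}(x-y)=\sum_{i\in E_k}\tilde c_i\,w_i(y)\ge0$ for all $y\in X$. It remains to show that an infinite run converges to a vertex, and that this vertex is degenerate.

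*The iterates converge.* By (H3) and $\phi\ge0$, the potential is bounded above on $X$. Summing Lemma 2 gives

$$\sum_k\sigma_k\,\phi(x^k)<\infty. \tag{4}$$

By (3), $\|x^{k+1}-x^k\|=\sigma_k\|z^k\|\le L\sigma_k\phi(x^k)$. The step lengths are thus summable, and $x^k$ converges to some $x\in X$.

*The limit is a vertex.* Lemma 1 and (4) give $\phi(x^k)\to0$. Hence every basis $E$ that is chosen infinitely often satisfies $w_E(x)=0$, and there is at least one such basis.

*The limit is degenerate.* Otherwise only one basis $E$ is chosen infinitely often, so $E_k=E$ for all large $k$. If some multiplier $\tilde c_i$ of $E$ were negative, then $w_i^{k+1}=(1+\sigma_k)w_i^k>w_i^k>0$ for all large $k$, contrary to $w_i(x)=0$. So $\tilde c\ge0$. For large $k$, (3) now gives $A_E(x^k+z^k)=b_E=A_Ex$, that is, $x^k+z^k=x\in X$. Thus $\rho_k\ge1$, and the rows in $E$ show that $\rho_k=1$. The algorithm stops in Step 4, a contradiction. ■

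**Remark.** Zikan and Cottle also suggest asymmetric boxes, in which the second line of (3) becomes $-\mu w_i(x)$ for a fixed $\mu\ge1$. The proof applies with $\mu K$ and $\mu L$ in the two estimates involving $K$ and $L$, and with $1+\mu\sigma_k$ in place of $1+\sigma_k$.

## 5. Comparison with the Original Proof.

Lemma 1 above replaces the subsequence, circuit, and orthogonal decomposition arguments of Zikan and Cottle's Lemma 3. The single estimate (4) does the work of their Lemmas 4 and 5, which show that cluster points are vertices and that there is only one cluster point. Their Lemmas 1 and 2, on the limiting behavior of bases and directions, are no longer needed.

The potential also closes a gap. The proof of their Lemma 4 begins by asserting that the box direction strictly increases the objective at every point of $X$ that is not a vertex. To see that this can fail, take $X=[0,1]^2$, $c=(1,0)^{\mathrm T}$, and $x=(1,\tfrac34)^{\mathrm T}$. The minimum-weight basis consists of the constraints $x_1\le1$ and $x_2\le1$, with multipliers $1$ and $0$. The box direction is $z=(0,\tfrac14)^{\mathrm T}$, and $c^{\mathrm T}z=0$.

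Thus the growth of the objective does not by itself exclude a limit in the middle of an edge. What excludes it is the convention in (3) that a slack with zero multiplier is decreased, and the term $-\phi$ in the potential records exactly this progress. The statement of their Lemma 4 is correct, since it is contained in the Theorem. As in the original, nothing is asserted about the optimality of a degenerate limit of an infinite run.
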